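# CUMULATIVE WEIGHTING OPTIMIZATION WITH PRODUCT MODELS: AN EXACT CRITERION FOR GLOBAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cumulative Weighting Optimization (CWO) re-weights a distribution over candidate solutions by rank and then projects it onto a parametric family. Its known global convergence theorem omits the projection. We determine exactly which continuous concave weighting functions retain global convergence under projection onto product distributions. The requirement is convergence on every finite product space, for every objective with a unique optimum, from every start that gives the optimum positive probability. For the projected differential equation, a weighting other than the identity has this property if and only if it satisfies an explicit inequality for the Poisson distribution. All Lipschitz and power-law weightings fail, including that of the cross-entropy method. The weighting $w_a(u)=(1+\frac12\ln\frac1u)^{-a}$, $0<a\le1$, succeeds if and only if $a\le a^*\approx0.197$, where $\int_1^e(y\ln y-y+1)^{-a^*}dy=e$. The same threshold holds in discrete time for every step size in $(0,1]$, and for a sampled algorithm with vanishing exploration and sufficiently large, growing samples. The results concern convergence of the model and give no polynomial bound on the number of function evaluations.

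## 1 INTRODUCTION

A discrete optimization problem may have a great many local extrema and no structure that a solver can use. Model-based random search approaches such a problem by maintaining a probability distribution over solutions. Each iteration shifts weight toward good solutions and then fits a tractable model to the result. The cross-entropy (CE) method and estimation of distribution algorithms are of this type; Hu et al. (2012) give a survey. In Cumulative Weighting Optimization (CWO), introduced by Lin and Marcus (2013), the shift is made by applying a concave probability weighting function $w$ to the tail probabilities of the objective.

Lin and Marcus prove that re-weighting alone drives all probability to the optimal solutions, and they state that their algorithm converges for any optimal-seeking $w$. The algorithm, however, also contains the fitting step, which their proof does not cover. This step matters. Zhang and Mühlenbein (2004) prove global convergence when the fit is exact. With product distributions and standard selection rules, on the other hand, strict local optima are stable (González et al. 2000, Zhang 2004, Rastegar and Hariri 2006).

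For general objectives, the available guarantees for projected rank-based updates concern the improvement of a quantile (Ollivier et al. 2017, Akimoto and Ollivier 2013, Guilmeau et al. 2025). Convergence to the optimum has been studied for special objectives, most recently by Kimura and Akimoto (2026) for convex quadratics. General global results use a different mechanism. Hu et al. (2007) use likelihood ratios to track a reference sequence that is never itself projected, and Costa et al. (2007) slow the update down so that an optimum is eventually sampled.

We ask whether the choice of $w$, which is the freedom that CWO adds to CE, can by itself overcome the projection. For product models it can, with a single $w$ for all dimensions. Our results assume a finite space, a continuous concave $w$ other than the identity, and a unique optimum or, more generally, an optimal set that is a product set. The first two also assume that the optimal set initially has positive probability.

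1. The projected differential equation converges to the optimal set on all such problems if and only if $w$ satisfies the Poisson condition of Definition 2. The classical trap function is a worst case for every $w$ (Theorem 5).
2. Every such $w$ vanishes at zero more slowly than $(\ln\frac1u)^{-a}$ for each $a>a^*\approx0.197$, and the exponent $a^*$ is attained. For the weightings $w_a$ with $a\le a^*$, the probability of the optimal set increases monotonically to one at every step size in $(0,1]$ (Lemma 2 and Theorem 10).
3. Within the family $w_a$, the same threshold governs a sampled algorithm with vanishing exploration and sufficiently large, growing samples (Theorem 11).

These weightings do not work by handing most of the weight to the optimum. From the uniform distribution on $\{0,1\}^n$, $w_a$ gives a unique optimum a share of order $n^{-a}$. The rest goes to solutions whose ranking may be as misleading as possible.

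The paper is arranged as follows. Section 2 states the problem, and Section 3 develops the properties of weighting functions that we need. Section 4 proves the criterion for the differential equation. Section 5 treats finite steps and finds the critical exponent. Section 6 analyzes the sampled algorithm.

## 2 PROBLEM

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ be a product of finite sets, and let $H:\mathcal X\to\mathbb R$. We seek an element of
$$\mathcal X^*:=\arg\max_{x\in\mathcal X}H(x).$$
Traveling salesman tours fit this form if one records, at each stage, the position of the next city in the list of unvisited cities.

**Assumption 1** The optimal set is a product set: $\mathcal X^*=\mathcal X_1^*\times\dots\times\mathcal X_n^*$.

This holds when the optimum is unique. It can be enforced for any $H$, without knowing the optimum, by breaking ties in a fixed order. Some assumption of this kind is needed: for $H(x)=|x_1-x_2|$ on $\{0,1\}^2$, the uniform distribution is a fixed point of the dynamics below for every $w$. We make no other assumption on $H$.

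Let $\Theta$ be the compact convex set of tuples $\theta=(\theta_1,\dots,\theta_n)$, where $\theta_i$ is a probability vector on $\mathcal X_i$, and let $g_\theta(x):=\prod_i\theta_i(x_i)$. We call $\theta$ *admissible* if $g_\theta(\mathcal X^*)>0$. The density projection of a distribution $Q$ is
$$\Pi Q:=\arg\max_{\theta\in\Theta}\sum_xQ(x)\ln g_\theta(x),$$
which is the tuple of marginals of $Q$.

For a random solution $X$, put $B_i:=1\{X_i\notin\mathcal X_i^*\}$ and $B:=(B_1,\dots,B_n)$. We call $\mathbb E[B]$ the *error vector* of the distribution of $X$. If $g_\theta$ has error vector $p$, then
$$g_\theta(\mathcal X^*)=e^{-\mathcal L(p)},\qquad \mathcal L(p):=-\sum_{i=1}^n\ln(1-p_i).\tag{1}$$
The function $\mathcal L$ is convex, and $\mathcal L(0)=0$.

## 3 PROBABILITY WEIGHTING FUNCTIONS

Weighting cumulative probabilities is an idea that CWO takes from Cumulative Prospect Theory (Tversky and Kahneman 1992). Lin and Marcus (2013) require $w$ to be Lipschitz and strictly concave. We work with a larger class.

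**Definition 1** A *weighting function* is a continuous nondecreasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$.

**Assumption 2** The weighting function $w$ is concave and is not the identity.

Both assumptions are in force throughout. They give $w(u)>u$ on $(0,1)$. We set $w(u)=1$ for $u>1$, which preserves concavity, and write $w'$ for the right derivative.

Given a distribution $P$ on $\mathcal X$, let $G(y):=P(H>y)$ and $m(y):=P(H=y)$. The re-weighted distribution is
$$WP(x):=\frac{P(x)}{m(y)}\Big[w\big(G(y)+m(y)\big)-w\big(G(y)\big)\Big],\qquad y=H(x),\tag{2}$$
with $WP(x)=0$ if $m(y)=0$. Thus tied solutions share weight in proportion to their probabilities. The map $W$ is continuous, because the bracket tends to zero with $m(y)$. The CE method corresponds to $w(u)=\min\{u/\rho,1\}$.

It is convenient to express $W$ through ranks. Let $X\sim P$, let $\xi$ be an independent uniform variable on $(0,1)$, and set
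$$U:=G(H(X))+\xi\,m(H(X)),\qquad \pi:=P(\mathcal X^*).$$
Then $U$ is uniform on $(0,1)$, the events $\{U<\pi\}$ and $\{X\in\mathcal X^*\}$ agree almost surely, and $WP(x)=\mathbb E[w'(U)1\{X=x\}]$. The error vector $q$ of $WP$ therefore satisfies
$$q=\mathbb E[w'(U)B],\qquad 1-q_i\ge WP(\mathcal X^*)=w(\pi).\tag{3}$$

The first lemma is a form of the bathtub principle (Lieb and Loss 2001).

**Lemma 1** Let $0<\pi<1$, and let $A\subset\{X\notin\mathcal X^*\}$ be an event, possibly depending on further randomness. Then
$$\mathbb E[w'(U)1_A]\le w(\pi+\mathbb P(A))-w(\pi).$$
The inequality is strict if $w$ is not affine on $[\pi,1]$ and $0<\mathbb P(A\mid U)<1$ almost surely on $\{U>\pi\}$.

*Proof.* Put $b=\mathbb P(A)$ and $\chi(u)=\mathbb P(A\mid U=u)$. Since $\int_\pi^1\chi=b$, the right side minus the left side equals
$$\int_\pi^1\big(w'(u)-w'(\pi+b)\big)\big(1\{u<\pi+b\}-\chi(u)\big)\,du .$$
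The integrand is nonnegative because $w'$ is nonincreasing. If $0<\chi<1$ almost everywhere, the integral vanishes only when $w'$ is constant almost everywhere on $[\pi,1]$. $\square$

We can now state the condition that will decide global convergence.

**Definition 2** For $L>0$, let $K$ be Poisson with mean $L$, let $T_k:=\mathbb P(K\ge k)$, and put
$$\Phi(L):=\sum_{k\ge1}\Big[w\big(e^{-L}+T_k\big)-w\big(e^{-L}\big)\Big].$$
The function $w$ satisfies the *Poisson condition* if $\Phi(L)\le L$ for every $L>0$.

The quantity $\Phi(L)$ is the re-weighted mean of $K$ when zero is ranked first and, among the other values, larger is better. The condition says that this deceptive ranking never raises the mean.

To see how restrictive this is, let $I(y):=y\ln y-y+1$ for $y\ge1$, and $I(y):=0$ for $0\le y\le1$. The Chernoff bound and Stirling's formula give
$$T_k\le e^{-LI(k/L)}\quad(k\ge1),\qquad T_k\ge\frac{e^{-LI(k/L)}}{e\sqrt k}\quad(k\ge L).\tag{4}$$
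Since $I$ is convex with $I(1)=0$ and $I(e)=I'(e)=1$,
$$1-I(y)\ge\frac{e-y}{e-1}\quad(1\le y\le e),\qquad I(y)-1\ge y-e\quad(y\ge e).\tag{5}$$

**Definition 3** Let $h(a):=\int_1^eI(y)^{-a}\,dy$ for $0\le a<\frac12$. The *critical exponent* $a^*$ is the solution of $h(a^*)=e$.

By Taylor's formula, $I(y)/(y-1)^2=\int_0^1\frac{1-t}{1+t(y-1)}dt$, which decreases from $\frac12$ to $(e-1)^{-2}$ on $[1,e]$. Hence
$$\frac{2^a(e-1)^{1-2a}}{1-2a}\le h(a)\le\frac{e-1}{1-2a}.$$
The function $h$ is continuous and strictly increasing, so $a^*$ is well defined and $\frac1{2e}\le a^*<\frac14$. Numerical quadrature gives $a^*\approx0.197$; the proofs do not use this value.

**Lemma 2** If $w$ satisfies the Poisson condition, then $w(u)(\ln\frac1u)^a\to\infty$ as $u\downarrow0$, for every $a>a^*$.

*Proof.* It suffices to show that the lower limit is positive for every $a\in(a^*,\frac12)$. Let $v(u)=w(u)-u$ on $[0,1]$. This function is concave, positive on $(0,1)$, and nondecreasing on some interval $[0,u_0]$. It also satisfies $v(u)\ge2v(\frac12)u$ for $u\le\frac12$.

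Write $\pi=e^{-L}$. Since $\sum_kT_k=L$, the Poisson condition reads
$$\sum_{k\ge1}\big[v(\pi+T_k)-v(\pi)\big]\le0 .$$
Each term is at least $-T_k$, and Equations (4) and (5) give $\sum_{k>eL}T_k\le2\pi$. So there is a constant $C$ such that, for $L\ge1$,
$$\sum_{1\le k\le eL}v(\pi+T_k)\le(eL+C)\,v(\pi).\tag{6}$$

Because $h(a)>e$, we can choose $\varepsilon>0$ and a compact interval $J\subset(1,e)$ such that $I+\varepsilon\le1-\varepsilon$ on $J$ and $\int_J(I+\varepsilon)^{-a}>e$. For large $L$ and $k/L\in J$, Equation (4) gives
$$e^{-L(I(k/L)+\varepsilon)}\le\pi+T_k\le u_0 .$$
Put $F(L)=L^av(e^{-L})$. Keeping only these $k$ in Equation (6) yields
$$F(L)\ge\Bigg[\frac1{eL+C}\sum_{k/L\in J}\big(I(k/L)+\varepsilon\big)^{-a}\Bigg]\min_{[\varepsilon L,(1-\varepsilon)L]}F .$$
The bracket converges to $e^{-1}\int_J(I+\varepsilon)^{-a}>1$, so it is at least one for all $L$ beyond some $L'$. Induction over the intervals $[\varepsilon L',(1-\varepsilon)^{-j}L']$ now gives $F(L)\ge\min_{[\varepsilon L',L']}F>0$ for all $L\ge L'$. Since $w\ge v$, the claim follows. $\square$

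The Poisson condition therefore fails for every Lipschitz weighting, including those of CE and of Lin and Marcus (2013). It also fails for $u^\gamma$, and for any concave weighting that agrees near zero with the function $\exp(-(\ln\frac1u)^\gamma)$ of Prelec (1998). Section 5 shows that it can nevertheless be satisfied.

## 4 PRODUCT SOLUTION SPACE

The *projected CWO equation* is
$$\dot\theta=\Pi Wg_\theta-\theta .\tag{7}$$
Its discrete-time version, with step size $\alpha\in(0,1]$, is
$$\theta^{k+1}=(1-\alpha)\theta^k+\alpha\,\Pi Wg_{\theta^k}.\tag{8}$$
For $n=1$ the projection does nothing, and Equation (7) is the equation of Lin and Marcus (2013) with the proportional distribution rule. For general $n$ it is the information-geometric flow of Ollivier et al. (2017), with the possibly unbounded selection scheme $w'$. If $p$ and $q$ are the error vectors of $g_\theta$ and $Wg_\theta$, then Equation (7) gives $\dot p=q-p$.

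Since $w$ need not be Lipschitz, we first check that the equation is well posed.

**Theorem 3** For each admissible $\theta(0)$, Equation (7) has a unique solution in $\Theta$ for $t\ge0$. It remains admissible, and it is a limit of the interpolated iterates of Equation (8) as $\alpha\to0$.

*Proof.* The iterates are Euler polygons of a continuous vector field, and they stay in $\Theta$. By Peano's argument, a subsequence converges locally uniformly to a solution. Every solution satisfies $\theta(t)\ge e^{-t}\theta(0)$ entrywise, so it remains admissible.

For uniqueness, it suffices to show that $W$ is Lipschitz on $\{P:P(\mathcal X^*)\ge\eta\}$ for each $\eta>0$. Fix $x$, let $m=m(H(x))$, and let $\Delta$ be the bracket in Equation (2). On this set, $\Delta$ is Lipschitz in $P$ and $\Delta\le m/\eta$, because $w'(\eta)\le1/\eta$. For two distributions $P$ and $\bar P$ in the set, it follows that
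$$|WP(x)-W\bar P(x)|\le|\Delta-\bar\Delta|+\eta^{-1}\big(|P(x)-\bar P(x)|+|m-\bar m|\big).\qquad\square$$

**Definition 4** A weighting function is *universal* if $g_{\theta(t)}(\mathcal X^*)\to1$ under Equation (7) for every $n$, every $\mathcal X$ and $H$ satisfying Assumption 1, and every admissible $\theta(0)$.

Our test problem is the standard deceptive function from the study of genetic algorithms (see Deb and Goldberg 1993).

**Definition 5** For $x\in\{0,1\}^n$, let $D(x):=\sum_ix_i$. The *trap function* is given by $H(0)=n+1$ and $H(x)=D(x)$ for $x\ne0$.

For the trap function, $B=X$, and a product distribution is determined by its error vector. The next lemma turns a violation of the Poisson condition into an invariant set. We allow mixtures for use in Section 6.

**Lemma 4** Suppose $\Phi(\bar L)>\bar L$ for some $\bar L>0$, and let
$$\mathcal T_R:=\Big\{p\in[0,1]^n:\ \sum_ip_i\ge\bar L,\ \ p_i\le Rp_j\ \text{ for all } i,j\Big\}.$$
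There is $\eta>0$ such that, for every $\bar R\ge1$, all sufficiently large $n$, and every $R\in[1,\bar R]$, the following holds for the trap function. If $P$ is a finite mixture of product distributions with error vectors in $\mathcal T_R$, then the error vector $q$ of $WP$ lies in $\mathcal T_R$ and satisfies $\sum_iq_i\ge\bar L+\eta$.

*Proof.* We begin with the ratios. For $x\neq0$ we have $WP(x)=\omega(D(x))P(x)$, where
$$\omega(d):=\int_0^1w'\big(G(d)+t\,m(d)\big)dt .$$
These numbers are finite because $P(D=n)>0$, and concavity gives $0\le\omega(1)\le\dots\le\omega(n)$.

Take one mixture component, with error vector $p$, and indices $i\ne j$ with $p_i\ge p_j$. Under this component, put $\omega_r=\mathbb E[\omega(D-X_i-X_j+r)]$ for $r=1,2$, so that $0\le\omega_1\le\omega_2$. Up to the mixture weight, its contributions to $q_i$ and $q_j$ are
$$\tilde q_i=p_i[(1-p_j)\omega_1+p_j\omega_2],\qquad \tilde q_j=p_j[(1-p_i)\omega_1+p_i\omega_2].$$
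Hence $\tilde q_i-\tilde q_j=(p_i-p_j)\omega_1\ge0$ and $\tilde q_i\le(p_i/p_j)\tilde q_j\le R\tilde q_j$. Summing over the components gives $q_i\le Rq_j$ for all $i,j$.

We turn to the sum. By Equation (2),
$$\sum_iq_i=\sum_{k\ge1}\Big[w\big(P(D=0)+P(D\ge k)\big)-w\big(P(D=0)\big)\Big].\tag{9}$$
Each term is nonincreasing in $P(D=0)$ and nondecreasing in $P(D\ge k)$. So the right side can only decrease if we scale every component's error vector down to have sum $\bar L$. After this scaling, all entries are at most $\bar R\bar L/n$.

Le Cam's (1960) inequality states that a sum of independent Bernoulli($p_i$) variables and a Poisson variable of the same mean give any set probabilities that differ by at most $\sum_ip_i^2$. Here this is at most $\bar R\bar L^2/n$, and the bound passes to the mixture. Choose $M$ and $\eta>0$ so that the first $M$ terms of $\Phi(\bar L)$ sum to at least $\bar L+2\eta$. By uniform continuity of $w$, the first $M$ terms in Equation (9) sum to at least $\bar L+\eta$ for large $n$. The remaining terms are nonnegative. $\square$

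The following theorem is the main result. Its Lyapunov function is a sum of dilogarithms:
$$V(p):=\sum_{i=1}^n\int_0^{p_i}\frac{-\ln(1-t)}{t}\,dt=\sum_{i=1}^n\sum_{j\ge1}\frac{p_i^j}{j^2}.$$

**Theorem 5** The following statements are equivalent:

1) $w$ is universal;

2) for every $n$, Equation (7) converges to the optimum of the trap function from the uniform distribution;

3) $w$ satisfies the Poisson condition.

If they hold, then $V$ strictly decreases along every admissible solution while $p\ne0$, and the set $\{\theta:g_\theta(\mathcal X^*)=1\}$ is asymptotically stable.

If they fail, there is $c<1$ with the following property. For every $\delta\in(0,\frac12]$ and all large $n$, on the trap function, Equations (7) and (8) keep $g_\theta(\mathcal X^*)\le c$ forever, from every start $p\in[\delta,1)^n$ and for every $\alpha\in(0,1]$.

*Proof.* Clearly 1) implies 2).

Suppose that 3) fails, say $\Phi(\bar L)>\bar L$, and take $R=\bar R=1/\delta$. For large $n$, the closed convex set $\mathcal T_R$ contains $[\delta,1)^n$. It is invariant under Equation (8) by Lemma 4, and hence under Equation (7) by Theorem 3. On this set, $g_\theta(\mathcal X^*)\le e^{-\sum_i p_i}\le e^{-\bar L}=:c$. This proves the last assertion and shows that 2) implies 3).

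Now assume 3), and consider any problem and any admissible start. We proceed in three steps.

*Step 1: the solution stays in a compact set of admissible points.* By Lemma 2, we can choose $0<\delta<\min_i(1-p_i(0))$ with $w(\delta^n)>\delta$. At a first time when some $1-p_i$ equals $\delta$, we would have $g_\theta(\mathcal X^*)\ge\delta^n$. Equation (3) would then give
$$\frac d{dt}(1-p_i)\ge w(\delta^n)-\delta>0,$$
which is impossible at a first hitting time. Thus $p_i(t)\le1-\delta$ for all $i$ and $t$.

*Step 2: $V$ does not increase.* Fix an admissible $\theta$ with $p\ne0$. Put $\ell_i=-\ln(1-p_i)$, $L=\sum_i\ell_i$ and $\pi=e^{-L}$, and let $X\sim g_\theta$. We use the standard coupling of Bernoulli and Poisson variables (see Serfling 1975).

Given $(X,\xi)$, draw $K_1,\dots,K_n$ independently. Set $K_i=0$ if $B_i=0$, and otherwise let $K_i$ be Poisson($\ell_i$) conditioned to be positive. Unconditionally, the $K_i$ are independent Poisson($\ell_i$) variables. So $K=\sum_iK_i$ is Poisson($L$), and by Assumption 1, $K=0$ exactly when $X\in\mathcal X^*$. Moreover,
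$$\mathbb E[K_i\mid X,\xi]=\frac{\ell_i}{p_i}B_i=\frac{\partial V}{\partial p_i}B_i ,$$
where $\ell_i/p_i$ is read as $1$ if $p_i=0$. Equation (3) and Lemma 1 give
$$\begin{aligned}\dot V&=\sum_i\frac{\ell_i}{p_i}(q_i-p_i)=\mathbb E[w'(U)K]-L\\&=\sum_{k\ge1}\mathbb E\big[w'(U)1\{K\ge k\}\big]-L\ \le\ \Phi(L)-L\ \le\ 0.\end{aligned}\tag{10}$$

*Step 3: the decrease is strict.* Suppose first that $w$ is not affine on $[\pi,1]$. Given $(X,\xi)$ with $X\notin\mathcal X^*$, the event $\{K\ge n+1\}$ has probability strictly between zero and one. By Lemma 1, the first inequality in Equation (10) is strict.

If instead $w$ is affine on $[\pi,1]$, its slope there is $\sigma=(1-w(\pi))/(1-\pi)<1$. Then $\Phi(L)=\sigma L$, and the second inequality is strict.

On the compact set of Step 1, $\dot V$ is thus a continuous function of $\theta$ that is negative whenever $p\neq0$. It is bounded away from zero where $V\ge\varepsilon$, for each $\varepsilon>0$. Hence $V(p(t))\to0$. Since $\sum_ip_i\le V(p)\le2\sum_ip_i$, both 1) and asymptotic stability follow. $\square$

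Because Assumption 1 permits product sets, the theorem also applies to one natural update for dependent models. Consider a Bayesian network, such as a Markov chain, with fixed parent sets $\mathrm{pa}(i)\subset\{1,\dots,i-1\}$. Let $\theta_{i,s}$ be the distribution of $X_i$ given $X_{\mathrm{pa}(i)}=s$, let $P_\theta$ be the joint distribution, and put $Q=WP_\theta$. Move each row toward its maximum likelihood value at a rate equal to the weight of its parent configuration:
$$\dot\theta_{i,s}(j)=Q(x_{\mathrm{pa}(i)}=s,\ x_i=j)-Q(x_{\mathrm{pa}(i)}=s)\,\theta_{i,s}(j).\tag{11}$$

**Corollary 6** Suppose that $w$ satisfies the Poisson condition, that $H$ has a unique maximizer $x^*$, and that $P_{\theta(0)}(x^*)>0$. Then $P_{\theta(t)}(x^*)\to1$ under Equation (11).

*Proof.* Draw independent variables $Z_{i,s}\sim\theta_{i,s}$, and define $X_i=Z_{i,X_{\mathrm{pa}(i)}}$ recursively. Then $X\sim P_\theta$. As a function of $Z$, the objective $H(X)$ is maximal exactly when $Z_{i,x^*_{\mathrm{pa}(i)}}=x_i^*$ for all $i$, so Assumption 1 holds.

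The variable $w'(U)1\{X_{\mathrm{pa}(i)}\ne s\}$ does not depend on $Z_{i,s}$. The re-weighted probability of $\{Z_{i,s}=j\}$ is therefore
$$Q(x_{\mathrm{pa}(i)}=s,\ x_i=j)+\big(1-Q(x_{\mathrm{pa}(i)}=s)\big)\theta_{i,s}(j).$$
So Equation (11) is Equation (7) for $Z$, and Theorem 5 applies. $\square$

## 5 FINITE STEPS AND THE CRITICAL EXPONENT

We have yet to exhibit a universal weighting, and Equation (10) controls only infinitesimal steps. Both matters are handled by replacing the Poisson tails with their Chernoff bounds. Define
$$\Psi(L):=\int_0^\infty\Big[w\big(e^{-L}+e^{-LI(y)}\big)-w\big(e^{-L}\big)\Big]dy .\tag{12}$$
The integrand is at most $w'(e^{-L})e^{-LI(y)}$, so $\Psi$ is finite and continuous on $(0,\infty)$.

Fix $L>0$. The set $\mathcal C:=\{p\in[0,1)^n:\mathcal L(p)\le L\}$ is compact and convex, and it is closed under decreasing coordinates. It is therefore the nonnegative part of the unit ball of a norm $\|\cdot\|_L$. For $t\in(0,1]$, let $Y(t)$ be the solution $y\ge1$ of $e^{-LI(y)}=t$.

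The next lemma bounds how far conditioning can move an error vector in this norm. Its use of entropy follows the proof of Chang's inequality by Impagliazzo et al. (2014).

**Lemma 7** Let $B$ have independent Bernoulli coordinates with mean $p\in\mathcal C$, and let $A$ be any event of probability $t>0$. Then $\|\mathbb E[B\mid A]\|_L\le Y(t)$.

*Proof.* The case $t=1$ is trivial, so let $y=Y(t)>1$ and $z=\mathbb E[B\mid A]$. The conditional law of $B$ has density at most $1/t$, so its relative entropy with respect to the law of $B$ is at most $\ln(1/t)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus
$$\sum_i\mathrm{kl}(z_i,p_i)\le LI(y),\qquad \mathrm{kl}(\zeta,r):=\zeta\ln\frac\zeta r+(1-\zeta)\ln\frac{1-\zeta}{1-r}.$$

For fixed $\zeta\in[0,1]$, the function $r\mapsto\mathrm{kl}(\zeta,r)-(y-1)\ln(1-r)$ is minimized at $r=\zeta/y$. Its minimum is
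$$\mu(\zeta)=\zeta\ln y+(1-\zeta)\ln(1-\zeta)-(y-\zeta)\ln(1-\zeta/y).$$
We have $\mu(0)=0$ and, for $\zeta<1$,
$$\mu'(\zeta)=\ln\frac{y-\zeta}{1-\zeta}=\int_1^y\frac1{1-\zeta/s}\,\frac{ds}s\ge\frac{\ln y}{1-\zeta/y}.$$
Hence $\mu(\zeta)\ge-(y\ln y)\ln(1-\zeta/y)$. Summing over the coordinates,
$$(y\ln y)\,\mathcal L(z/y)\le LI(y)+(y-1)L=L\,y\ln y .$$
This says that $z/y\in\mathcal C$. $\square$

**Theorem 8** Let $L>0$, and let $P$ be a finite mixture of product distributions, each giving $\mathcal X^*$ probability at least $e^{-L}$. If $\Psi(L)\le1$, then the error vector $q$ of $WP$ satisfies $\mathcal L(q)\le\Psi(L)L$.

*Proof.* Let $\Gamma(t)=\int_0^tY$. Since $Y$ is decreasing, $\Gamma$ is concave and $tY(t)\le\Gamma(t)$. Let $c_j$ be the mixture weights, and let an event $A$ have probability $t_j$ under component $j$. Lemma 7 gives
$$\|\mathbb E[B1_A]\|_L\le\sum_jc_j\Gamma(t_j)\le\Gamma(\mathbb P(A)).$$

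Apply this to $A_r=\{U>\pi,\ w'(U)>r\}$, where $\pi=P(\mathcal X^*)\ge e^{-L}$. Since $B=0$ on $\{U<\pi\}$, Equation (3) gives $q=\int_0^\infty\mathbb E[B1_{A_r}]dr$. The set $\{u>0:w'(\pi+u)>r\}$ is an interval from $0$ to $\mathbb P(A_r)$. Therefore
$$\|q\|_L\le\int_0^\infty\Gamma(\mathbb P(A_r))\,dr=\int_0^1Y(u)w'(\pi+u)\,du\le\int_0^1Y(u)w'(e^{-L}+u)\,du .$$
For $u\in(0,1)$, we have $Y(u)>y$ exactly when $u<e^{-LI(y)}$. By Fubini's theorem, the last integral equals $\Psi(L)$. Thus $q=\Psi(L)z$ for some $z\in\mathcal C$, and convexity of $\mathcal L$ finishes the proof. $\square$

We apply this to the family
$$w_a(u):=\Big(1+\tfrac12\ln\tfrac1u\Big)^{-a},\qquad w_a(0):=0,\qquad 0<a\le1 .$$
Write $\psi(s):=w_a(e^{-s})=(1+s/2)^{-a}$. For $s>0$,
$$w_a'(e^{-s})=\frac{a\,e^s\psi(s)}{2+s}.\tag{13}$$
This is strictly increasing in $s$, so $w_a$ is strictly concave.

**Lemma 9** Let $w=w_a$ with $a\le a^*$, and put $c_a:=\min\{e-h(a),\,0.15\}$. For all $L>0$,
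$$\Psi(L)<1\qquad\text{and}\qquad\Psi(L)\le1-c_a\psi(L).$$

*Proof.* Recall that $a<\frac14$.

Suppose first that $L\le1$. Equation (13) gives $w'(e^{-L})\le w'(e^{-1})\le e/12$. Since $w$ is constant beyond $1$ and $1-e^{-L}\le L$, the integrand in Equation (12) is at most $\frac e{12}\min\{L,e^{-LI(y)}\}$. We use the tangent bound $I(y)\ge\tau y-e^\tau+1$ with $\tau=1+\ln(1/L)\ge1$. It yields
$$\Psi(L)\le\frac e{12}\int_0^\infty\min\{L,e^{e-L\tau y}\}\,dy=\frac e{12}\Big(1+\frac e\tau\Big)\le\frac{e(1+e)}{12}<0.85 .$$
This proves both claims for $L\le1$.

Now let $L\ge1$, and put $\varepsilon=2/(2+L)$, so that $a/(2+L)\le\varepsilon/8$. We split the integral in Equation (12) into three ranges.

The range $0\le y\le1$ contributes exactly $1-\psi(L)$.

For $1<y\le e$, put $s=LI(y)\le L$. By concavity, the integrand is at most
$$\big[\psi(s)-\psi(L)\big]+e^{-L}w'(e^{-s}).$$
Convexity of $t\mapsto t^{-a}$ gives
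$$\frac{\psi(s)}{\psi(L)}=\big(\varepsilon+(1-\varepsilon)I(y)\big)^{-a}\le\varepsilon+(1-\varepsilon)I(y)^{-a}.$$
So the bracket contributes at most $(1-\varepsilon)(h(a)-e+1)\psi(L)$. For the other term, we use $\frac{2+L}{2+s}\le e^{(L-s)/2}$ and Equation (5):
$$\frac{e^{-L}w'(e^{-s})}{\psi(L)}=\frac{a\,e^{-(L-s)}}{2+L}\Big(\frac{2+L}{2+s}\Big)^{1+a}\le\frac\varepsilon8e^{-3(L-s)/8}\le\frac\varepsilon8\exp\Big(-\frac{3(e-y)}{8(e-1)}\Big).$$
This term contributes at most $\frac{e-1}3\varepsilon\psi(L)$.

For $y>e$, the integrand is at most $e^{-LI(y)}w'(e^{-L})\le\frac\varepsilon8\psi(L)e^{-(y-e)}$, again by Equation (5). This range contributes at most $\frac18\varepsilon\psi(L)$.

Since $\frac{e-1}3+\frac18<0.7$, the contributions add up to
$$\Psi(L)\le1-\psi(L)\big[(1-\varepsilon)(e-h(a))+0.3\,\varepsilon\big].$$
Both claims follow from $h(a)\le e$. $\square$

**Theorem 10** Let $w=w_a$ with $0<a\le1$, and let $\alpha\in(0,1]$.

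1) If $a\le a^*$, then for every problem satisfying Assumption 1 and every admissible start, $g_\theta(\mathcal X^*)$ increases monotonically to one under both Equation (7) and Equation (8).

2) If $a<a^*$, then in the same setting $L_k:=-\ln g_{\theta^k}(\mathcal X^*)$ satisfies
$$1-g_{\theta^k}(\mathcal X^*)\le L_k\le L_0\exp\big(L_0^a/a-c_a\alpha k\big),\qquad c_a>0 .$$
The same bound holds for Equation (7), with $t$ in place of $\alpha k$.

3) If $a>a^*$, then for all large $n$ neither equation converges to the optimum of the trap function from the uniform distribution.

In particular, $w_a$ is universal if and only if $a\le a^*$.

*Proof.* Let $a\le a^*$. The state $p=0$ is absorbing, so suppose $p\ne0$. Convexity of $\mathcal L$, Theorem 8 and Lemma 9 give
$$L_{k+1}\le(1-\alpha)L_k+\alpha\mathcal L(q)\le L_k-\alpha\big(1-\Psi(L_k)\big)L_k .\tag{14}$$
Along Equation (7), $L=\mathcal L(p)$ similarly satisfies
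$$\dot L=\nabla\mathcal L(p)\cdot(q-p)\le\mathcal L(q)-\mathcal L(p)\le-\big(1-\Psi(L)\big)L .$$
Since $1-\Psi$ is positive and continuous on $(0,\infty)$, the first claim follows.

For the second claim, let $\Lambda(L)=\ln L+L^a/a$. This function is increasing and concave, and $L\Lambda'(L)\psi(L)=(1+L^a)\psi(L)\ge1$. Equation (14) and Lemma 9 give $\Lambda(L_{k+1})\le\Lambda(L_k)-c_a\alpha$. Hence $\ln L_k\le\Lambda(L_0)-c_a\alpha k$. In continuous time, $\frac d{dt}\Lambda(L)\le-c_a$ in the same way.

For $a>a^*$, the product $w_a(u)(\ln\frac1u)^a$ is bounded. By Lemma 2 the Poisson condition fails, and the third claim follows from Theorem 5. $\square$

From the uniform distribution, $L_0\le\ln|\mathcal X|$. For fixed $a<a^*$, the optimal set therefore reaches probability $1-\varepsilon$ within
$$O\big(\alpha^{-1}[(\ln|\mathcal X|)^a+\ln(1/\varepsilon)]\big)$$
exact iterations, whatever the objective.

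The power $a$ cannot be improved. Take $H(x)=1\{x=0\}$ on $\{0,1\}^n$ and the uniform start. All $p_i$ remain equal, and $q_i\ge p_i-w_a(\pi)$. While $p_i\ge\frac14$, we have $w_a(\pi)=O(n^{-a})$, so order $n^a/\alpha$ iterations are needed.

## 6 THE SAMPLED ALGORITHM

Algorithm 1 is a version of the generic algorithm of Lin and Marcus (2013) for product models. It keeps their mixture of the last two models with the uniform distribution $\nu$. We hold $w$ fixed, replace their adaptive quantile and sample-size rules with a deterministic schedule, and allow the exploration rate to vary.

---

**Algorithm 1: CWO with a product model**

1. **Initialization:** Choose $\theta^{-1}=\theta^0\in\Theta$, $\beta\in[0,1]$, exploration rates $\lambda_k\in[0,1]$ and sample sizes $N_k$. Set $k=0$.
2. **Generation:** Draw $N_k$ independent solutions from
$$\tilde g_k=(1-\lambda_k)\big((1-\beta)g_{\theta^{k-1}}+\beta g_{\theta^k}\big)+\lambda_k\nu,$$
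and let $\hat P_k$ be their empirical distribution.
3. **Weight-Update:** Form $W\hat P_k$. The $j$-th best sample receives weight $w(j/N_k)-w((j-1)/N_k)$, averaged over ties.
4. **Density Projection:** Set $\theta^{k+1}=\Pi W\hat P_k$. Increase $k$ by one and return to step 2.

---

**Theorem 11** Let $\pi_k:=g_{\theta^k}(\mathcal X^*)$ in Algorithm 1.

1) Let $w=w_a$ with $a\le a^*$, and suppose that $\lambda_k\to0$ and $\lambda_kN_k/\ln k\to\infty$. Then $\pi_k\to1$ almost surely, for every problem satisfying Assumption 1, every $\theta^0$ and every $\beta$.

2) Let $w$ violate the Poisson condition, as $w_a$ does for $a>a^*$. Then there is $c<1$ such that, for all large $n$ and every $\varepsilon>0$, some sequence $(\bar N_k)$ has the following property. On the trap function, from the uniform start, with any $\beta$, any $(\lambda_k)$ and any $N_k\ge\bar N_k$,
$$\mathbb P(\pi_k\le c\text{ for all }k)\ge1-\varepsilon .$$

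*Proof.* We start with the first claim. Since $N_k/\ln k\to\infty$, Hoeffding's inequality and the Borel–Cantelli lemma give $\hat P_k-\tilde g_k\to0$ almost surely. By the multiplicative Chernoff bound, the conditional probability of $\hat P_k(\mathcal X^*)<\frac12\tilde g_k(\mathcal X^*)$, given the past, is at most $\exp(-\lambda_kN_k/(8|\mathcal X|))$. This is summable, so almost surely the event occurs only finitely often. Fix an outcome with both properties, and put $m_k=\min\{\pi_{k-1},\pi_k\}$.

For large $k$, $\hat P_k(\mathcal X^*)$ is positive and at least $m_k/4$. Equation (3) then gives $\pi_{k+1}>0$ and $\pi_{k+1}\ge w_a(m_k/4)^n$. Since $w_a$ vanishes only logarithmically, there is $\delta\in(0,\frac12)$ such that, for large $k$,
$$m_k>0,\qquad\text{and}\qquad\pi_{k+1}\ge2m_k\ \text{ whenever } m_k\le\delta .\tag{15}$$

Next, apply Theorem 8 to $(1-\beta)g_{\theta^{k-1}}+\beta g_{\theta^k}$. This mixture differs from $\hat P_k$ by $o(1)$, and $\Pi W$ is uniformly continuous. Therefore
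$$\pi_{k+1}\ge f(m_k)-o(1),\qquad f(m):=m^{\Psi(-\ln m)},\quad f(1):=1 .\tag{16}$$
On $(0,1)$, $f$ is continuous, and $f(m)>m$ by Lemma 9.

Let $\varepsilon\in(0,\frac12)$. We use Equation (15) for $m_k\le\delta$, Equation (16) and compactness for $m_k\in[\delta,1-\varepsilon]$, and Equation (16) with $f(m)\ge m$ for $m_k>1-\varepsilon$. Together they provide $\gamma>0$ such that, for large $k$,
$$\pi_{k+1}\ge\min\{(1+\gamma)m_k,\ 1-2\varepsilon\}.$$
Consequently $\bar m_k:=\min\{m_k,1-2\varepsilon\}$ is eventually positive and nondecreasing, and $\bar m_{k+2}\ge\min\{(1+\gamma)\bar m_k,1-2\varepsilon\}$. It reaches $1-2\varepsilon$ after finitely many steps. Since $\varepsilon$ was arbitrary, $\pi_k\to1$.

For the second claim, apply Lemma 4 with $\bar R=2$, and take $n\ge2\bar L$ large. The error vector of $\nu$ then lies in $\mathcal T_1$. Let $R_k=2-1/(k+1)$, and suppose that the models with parameters $\theta^{k-1}$ and $\theta^k$ have error vectors in $\mathcal T_{R_k}$.

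By Lemma 4, the error vector $q$ of $W\tilde g_k$ lies in $\mathcal T_{R_k}$ and has sum at least $\bar L+\eta$. Its entries are at least $\bar L/(2n)$. Hence there is a deterministic $\delta_k>0$ such that every point of $[0,1]^n$ within $\delta_k$ of $q$ lies in $\mathcal T_{R_{k+1}}$.

By Hoeffding's inequality and uniform continuity of $W$, there is $\bar N_k$ such that, for $N_k\ge\bar N_k$, the error vector of $W\hat P_k$ is within $\delta_k$ of $q$ with conditional probability at least $1-\varepsilon2^{-k-1}$. By induction and a union bound, all the error vectors lie in $\mathcal T_2$ with probability at least $1-\varepsilon$. On that event, $\pi_k\le e^{-\bar L}=:c$ for all $k$. $\square$

Theorem 11 is asymptotic, and the iterations counted in Theorem 10 use exact expectations. Neither result yields an efficient general solver. Any method that only evaluates $H$ needs order $|\mathcal X|$ evaluations to find a single hidden optimum of an otherwise constant objective.

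## 7 CONCLUSION

Without projection, every optimal-seeking weighting makes CWO globally convergent. With projection onto product models on finite spaces, and under Assumptions 1 and 2, the differential equation keeps this property exactly when $w$ satisfies the Poisson condition. The condition excludes all Lipschitz and power-law weightings. Within the logarithmic family $w_a$, it holds exactly up to $a^*$, and this threshold persists for finite steps and for large growing samples. This gives a precise sense in which CWO can do what CE with a fixed elite fraction cannot.

Two questions remain open. For a general $w$, we have shown that the Poisson condition is necessary at every step size, but we have proved it sufficient only in continuous time. For dependent models, Corollary 6 covers Equation (11), and we do not know whether a universal weighting exists for the plain maximum likelihood update.
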